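# The Hatano–Nelson Ring with Cauchy Disorder: Arcs and Wings from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Brézin–Zee formulas for the large $N$ density of eigenvalues and traced Green's function of the Hatano–Nelson ring with independent Cauchy site energies. A single residue bounds fractional moments of the characteristic polynomial. The bounds determine the limiting logarithmic potential, with no input from the theory of random operators.

## 1 Introduction

The Hatano–Nelson model [1] of pinned vortex lines describes a particle on a disordered ring that hops more easily in one direction than in the other. Its Hamiltonian is

$$H=H_0+W,\qquad (H_0)_{jk}=a\,\delta_{j+1,k}+b\,\delta_{j,k+1},\qquad W_{jk}=w_j\delta_{jk},\tag{1}$$

with indices taken modulo $N\ge4$. Usually one writes $a=\frac t2e^{h}$ and $b=\frac t2e^{-h}$ with $t,h>0$. We assume only $a>b\ge0$ and put $t^2=4ab$, so that the one way limit $a=1$, $b=0$ is included. The site energies $w_1,w_2,\dots$ are independent, with the Cauchy density

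$$P(w)=\frac{\gamma}{\pi}\,\frac1{w^2+\gamma^2},\qquad\gamma>0.\tag{2}$$

Brackets $\langle\cdots\rangle$ denote the average over them.

Let $\rho_N$ give weight $1/N$ to each eigenvalue of $H$. For $z=x+iy$, the potential and the traced Green's function are

$$\Phi_N(z)=\frac1N\log|\det(z-H)|,\qquad g_N(z)=\frac1N\,{\rm tr}\,\frac1{z-H}.$$

As distributions in the plane, they satisfy

$$g_N=2\,\partial_z\Phi_N,\qquad \rho_N=\frac1{2\pi}\nabla^2\Phi_N.\tag{3}$$

We first record the solution of the clean ring. The eigenvalues of $H_0$ are the points $E(\phi)=ae^{i\phi}+be^{-i\phi}$ with $\phi=2\pi n/N$. They lie on the ellipse with semi-axes $a+b$ and $a-b$. Their limiting density $\rho_0$ is the law of $E(\phi)$ for uniform $\phi$. Write

$$z=\lambda+\mu,\qquad\lambda\mu=ab,\qquad|\lambda|\ge|\mu|.$$

Then $|\mu|\le\sqrt{ab}<a$ and

$$z-E(\phi)=(\lambda-ae^{i\phi})(1-\mu e^{-i\phi}/a).$$

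Thus $|\lambda|=a$ exactly on the ellipse, with $|\lambda|<a$ inside and $|\lambda|>a$ outside. Taking the product over the $N$ angles gives

$$\det(z-H_0)=\lambda^N+\mu^N-a^N-b^N.\tag{4}$$

Averaging the logarithm over all angles gives the potential of $\rho_0$,

$$\Phi_0(z)\equiv\int_0^{2\pi}\frac{d\phi}{2\pi}\log|z-E(\phi)|=\log\max(|\lambda|,a).\tag{5}$$

Hence $g_0\equiv2\partial_z\Phi_0$ vanishes inside the ellipse and equals $1/(\lambda-\mu)=1/\sqrt{z^2-t^2}$ outside, where the root behaves like $z$ at infinity.

Extending the one way solution of Feinberg and Zee [2], Brézin and Zee [3] found that Cauchy disorder simply replaces $z$ by

$$\tilde z=z+i\gamma\,{\rm sgn}\,y.$$

This exact solution is their main result. We prove it in the following form, where $\theta$ is the step function.

**Theorem.** *Consider (1) and (2) with $a>b\ge0$ and $\gamma>0$ fixed, and let $N\to\infty$.*

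*(i) The averaged density $\langle\rho_N\rangle$ converges weakly to*

$$\rho=\rho_0(x,y+\gamma)\,\theta(y)+\rho_0(x,y-\gamma)\,\theta(-y)+\delta(y)\,\theta(|x|-x_{\min})\,\frac{\sqrt{B+\gamma^2+t^2-x^2}}{\sqrt2\,\pi B}.\tag{6}$$

*Here $B=|(x+i\gamma)^2-t^2|$ and*

$$x_{\min}=\frac{a+b}{a-b}\sqrt{(a-b)^2-\gamma^2}\quad\text{if }\gamma<a-b,\qquad x_{\min}=0\quad\text{otherwise}.\tag{7}$$

*Also $\langle g_N(z)\rangle\to g_0(\tilde z)$ as distributions. Both limits hold almost surely without the average.*

*(ii) The limit $\langle g_N(z)\rangle\to g_0(\tilde z)$ also holds at every fixed non-real $z$ for which $\tilde z$ is off the ellipse.*

The derivation in [3] expands in multiple scatterings and sets $w_k=\mp i\gamma$ term by term, as in Lloyd's hermitean model [4]. Mudry, Brouwer, Halperin, Gurarie and Zee [5] pointed out that this step is unjustified in the strip containing the spectrum. They also noted that the answer is nevertheless correct for the infinite ring, by the work of Goldsheid and Khoruzhenko [6].

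That work treats general stationary ergodic disorder with a finite logarithmic moment. It was streamlined in [7] and, much further, in [8]. These proofs begin with the almost sure existence of the hermitean density of states. From it one deduces that the hermitean potential converges, which for unbounded $w_k$ requires control of the spectral tails. One then passes to the eigenvalues of $H$, either by a convergence theorem of potential theory [6] or by counting them along level curves [8]. Lloyd's solution is inserted at the end.

For Cauchy disorder all of these steps can be replaced by one inequality at finite $N$. We derive it in Section 2 and obtain (i) from it in Section 3. Section 4 adds the pointwise statement (ii), which is not needed for the density.

The ingredients have precedents. The residue is Lloyd's. The cosine bound in Section 2 is the device used in the classical proof of Kolmogorov's inequality for conjugate functions [9]. Bounding an averaged logarithm from below by its value at a complex point is Herman's idea [10], and fractional moments are familiar from localization theory [11]. The determinant identity (12) appears in an equivalent form in [12] and [8]. Our contribution is to combine these into the bounds (9) and (10), and to apply the first of them directly to the non-hermitean matrix.

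## 2 Fractional Moments of the Determinant

Let $0<s<1$ and $\kappa=1/\cos(\pi s/2)$. We start with a single site. For ${\rm Im}\,\zeta>0$, the function

$$f(w)=\left(\frac{\zeta-w}{i}\right)^{\pm s}$$

is analytic for ${\rm Im}\,w\le0$, since the base has positive real part there. It grows at most like $|w|^s$, so closing the contour in the lower half plane gives $\langle f\rangle=f(-i\gamma)$. Moreover $|\arg f|\le\pi s/2$, so that $|f|\le\kappa\,{\rm Re}f$. Therefore

$$\langle|\zeta-w|^{\pm s}\rangle\le\kappa\,|\zeta+i\gamma|^{\pm s}.\tag{8}$$

The key observation is that *with the minus sign, (8) holds for every complex $\zeta$*. For real $\zeta$ this follows by monotone convergence. Reflecting $\zeta$ from the upper to the lower half plane leaves the left side unchanged and can only increase the right side, which we allow to be infinite.

Now let $M$ be any complex $N\times N$ matrix. As a function of one $w_k$, with the others fixed at any complex values, $\det(M-W)$ is either constant or a nonzero multiple of some $\zeta-w_k$. We can therefore integrate over $w_1,\dots,w_N$ in turn, each time replacing $w_k$ by $-i\gamma$ at the cost of a factor $\kappa$:

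$$\langle|\det(M-W)|^{-s}\rangle\le\kappa^N|\det(M+i\gamma)|^{-s}.\tag{9}$$

For the plus sign we need ${\rm Im}\,\zeta>0$ at each step. This holds when $M=z-K$ with $K$ hermitean and $y>0$. Indeed, as long as all ${\rm Im}\,w_j\le0$, we have ${\rm Im}\,v^\dagger(z-K-W)v\ge y|v|^2$ for every vector $v$, so the determinant cannot vanish. For such $K$ and $z$, then,

$$\langle|\det(z-K-W)|^{s}\rangle\le\kappa^N|\det(z+i\gamma-K)|^{s}.\tag{10}$$

From now on we take $s=1/\sqrt N\le\frac12$. The function $s^{-2}\log\kappa$ has nonnegative Taylor coefficients and equals $\log4$ at $s=\frac12$. Hence

$$\kappa^N\le4.\tag{11}$$

## 3 Bounds on the Potential: Arcs and Wings

Expand $\det(z-H)$ over permutations. The two that wind around the ring contribute $-a^N-b^N$. All other contributing permutations consist of fixed points and exchanges of neighbors, so their terms depend on $a$ and $b$ only through $ab$.

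Let $K$ be the hermitean hopping matrix obtained from $H_0$ by replacing $a$ and $b$ with $\sqrt{ab}\,e^{\pm i\pi/(2N)}$. Its amplitudes have the same product, and its two winding terms cancel. Thus

$$\det(z-H)=\det(z-K-W)-a^N-b^N.\tag{12}$$

Comparison with (4) at $W=0$ gives $\det(z-K)=\lambda^N+\mu^N$.

Take $y>0$. In what follows $\lambda$ and $\mu$ are evaluated at $\tilde z=z+i\gamma$. By (5), both $|\lambda^N+\mu^N|$ and $a^N+b^N$ are at most $2e^{N\Phi_0(\tilde z)}$. Since $|u+v|^s\le|u|^s+|v|^s$, equations (10)–(12) give

$$\langle|\det(z-H)|^s\rangle\le(4+1)\,2^s\,e^{sN\Phi_0(\tilde z)}.$$

In the other direction we use (9) with $M=z-H_0$. Write $\Phi_{0,N}(z)=\frac1N\log|\det(z-H_0)|$. Since $sN=\sqrt N$ and $4<5\sqrt2<e^2$, the two bounds become

$$\left\langle e^{\sqrt N\,[\Phi_N(z)-\Phi_0(\tilde z)]}\right\rangle\le e^2,\qquad\left\langle e^{\sqrt N\,[\Phi_{0,N}(\tilde z)-\Phi_N(z)]}\right\rangle\le e^2.\tag{13}$$

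They hold for $y<0$ as well, because $H$ is real. By Jensen's inequality, for every non-real $z$,

$$\boxed{\ \Phi_{0,N}(\tilde z)-\frac2{\sqrt N}\ \le\ \langle\Phi_N(z)\rangle\ \le\ \Phi_0(\tilde z)+\frac2{\sqrt N}\ }\tag{14}$$

The averaged potential is thus trapped between the potentials of the finite and the infinite clean ring.

These two have the same limit. The function $\Phi_{0,N}$ is a Riemann sum for the integral (5). Translation is continuous in $L^1_{\rm loc}$, so $\log|z-E(\phi)|$ depends continuously on $\phi$ as an element of that space. Hence $\Phi_{0,N}\to\Phi_0$ in $L^1$ on every disc.

We can treat the averaged and the almost sure limits together. Let $d_N(z)$ be the largest of zero and the two square brackets in (13). Then $\langle e^{\sqrt Nd_N(z)}\rangle\le1+2e^2<16$ and

$$|\Phi_N(z)-\Phi_0(\tilde z)|\le d_N(z)+|\Phi_{0,N}(\tilde z)-\Phi_0(\tilde z)|.$$

By convexity, the mean $m_N$ of $d_N$ over a disc $D$ also satisfies $\langle e^{\sqrt Nm_N}\rangle\le16$. So $\langle m_N\rangle\to0$, and ${\rm Prob}(m_N>\epsilon)\le16e^{-\epsilon\sqrt N}$ is summable for each $\epsilon>0$. With the Borel–Cantelli lemma we conclude that

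$$\int_D|\Phi_N(z)-\Phi_0(\tilde z)|\,dx\,dy\to0\qquad\text{in mean and almost surely.}\tag{15}$$

Distributional derivatives pass to this limit. By (3), $g_N$ and $\rho_N$ converge, on average and almost surely, to $2\partial_z\Phi$ and $\nabla^2\Phi/2\pi$, where

$$\Phi(z)=\Phi_0\big(x+i(|y|+\gamma)\big).$$

It remains to differentiate this explicit function. It is continuous with bounded gradient, and $2\partial_z\Phi=g_0(\tilde z)$. In each open half plane it is a translate of $\Phi_0$, which gives the two arcs in (6). On the real axis, Green's formula gives a line density equal to $1/2\pi$ times the jump of $\partial_y\Phi$, namely

$$-\frac1\pi\,{\rm Im}\,g_0(x+i\gamma).$$

The points where the arcs meet the axis contribute nothing, since the gradient is bounded.

The line density vanishes when $x+i\gamma$ is inside the ellipse, that is, when $|x|<x_{\min}$. Outside, put $Q=(x+i\gamma)^2-t^2$, so that $|Q|=B$. Then

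$$-{\rm Im}\,\frac1{\sqrt Q}=\frac{{\rm Im}\sqrt Q}{B}=\frac1B\sqrt{\frac{B-{\rm Re}\,Q}{2}},$$

which gives the wings in (6). Finally, $g_0(\tilde z)\sim1/z$ at infinity, so $\rho$ has total weight one by Gauss's law. Probability measures that converge as distributions to a probability measure converge weakly. This proves (i).

The critical values of [3] can now be read off. The wings are present for every $\gamma>0$, and the arcs are present exactly when

$$\gamma<\gamma_c=a-b=t\sinh h.$$

Equivalently, they require $h>\sinh^{-1}(\gamma/t)$, or $t>\gamma/\sinh h$. For $\gamma\ge\gamma_c$ the limiting density lies entirely on the real axis. In these variables (7) reads $x_{\min}=\sqrt{t^2\sinh^2h-\gamma^2}\,/\tanh h$. (In [3], $\tanh h$ is misprinted as a factor; the correct form is in [13].)

In the one way limit, (6) reduces to the circular arcs and Cauchy wings of [2]. There (12) says that every eigenvalue $E$ obeys $\prod_k(E-w_k)=1$, so $E$ lies within unit distance of some $w_k$, whatever the disorder. For bounded disorder this also recovers the oval-shaped bound of [3].

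## 4 The Green's Function at a Fixed Energy

To prove (ii), it suffices by conjugation to take $y>0$ and $|\lambda|\ne a$. Put $\Delta=\det(z-K-W)$. Differentiating (12) gives

$$g_N=r_N\,\frac{\Delta}{\Delta-a^N-b^N},\qquad r_N=\frac1N\,{\rm tr}\,\frac1{z-K-W}.\tag{16}$$

When all ${\rm Im}\,w_k\le0$, the function $r_N$ is analytic in the $w_k$ and bounded by $1/y$. Closing each contour as before, we find

$$\langle r_N\rangle=\frac1N\,{\rm tr}\,\frac1{\tilde z-K}=\frac1{\lambda-\mu}\,\frac{\lambda^N-\mu^N}{\lambda^N+\mu^N}\to\frac1{\lambda-\mu}.$$

Here $|\mu|<|\lambda|$, since equality would make $\tilde z$ real.

Both (9) and (10) apply to $\Delta$, so $\langle|\Delta/(\lambda^N+\mu^N)|^{\pm s}\rangle\le4$. By Markov's inequality, $|\Delta|^{1/N}\to|\lambda|$ in probability. Then (16) shows that, in probability, $g_N-r_N\to0$ if $|\lambda|>a$ and $g_N\to0$ if $|\lambda|<a$.

Statement (ii) follows once we may average these limits. For that it is enough to bound $\langle|g_N|^{9/8}\rangle$ uniformly in $N$. By cyclic symmetry and convexity, we need only bound the same moment of the entry $G_{11}$ of $(z-H)^{-1}$.

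Eliminate the sites $3,\dots,N$ from $\Delta$ by a Schur complement. With (12) this gives

$$\det(z-H)=\alpha\,[(A_1-w_1)(A_2-w_2)-\beta],$$

where $\alpha\ne0$, $\beta$, $A_1$ and $A_2$ do not depend on $w_1$ or $w_2$. Each $A_j$ has the form $z-v^\dagger(z-L)^{-1}v$ with $L$ hermitean and $|v|^2=ab$. Hence ${\rm Im}\,A_j\ge y$ and $|A_j|\le|z|+ab/y$. Cramer's rule gives

$$G_{11}=\frac1{\zeta-w_1},\qquad\zeta=A_1-\frac\beta{A_2-w_2}.$$

The quantity $|A_2-w_2|^2\,{\rm Im}\,\zeta$ is a quadratic polynomial in $w_2$ with leading coefficient ${\rm Im}\,A_1\ge y$. Call its complex roots $p$ and $q$. Since $P$ is bounded,

$$\begin{aligned}\int dw_1\,P(w_1)\,|G_{11}|^{9/8}&\le C\,|{\rm Im}\,\zeta|^{-1/8}\le\frac{C\,y^{-1/8}\,|A_2-w_2|^{1/4}}{|w_2-p|^{1/8}\,|w_2-q|^{1/8}}\\&\le C\,y^{-1/8}\left(|A_2-w_2|^{1/2}+|w_2-p|^{-1/2}+|w_2-q|^{-1/2}\right),\end{aligned}$$

with $C$ depending only on $\gamma$. The last step is the inequality of arithmetic and geometric means with weights $\frac12,\frac14,\frac14$.

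Now average over $w_2$. The first term in the bracket gives at most $|A_2|^{1/2}+\langle|w|^{1/2}\rangle$. The other two are bounded uniformly in $p$ and $q$, again because $P$ is bounded. The resulting bound does not depend on $N$ or on $w_3,\dots,w_N$, which proves (ii).

## 5 Conclusion

For a non-hermitean Hamiltonian, the substitution $w_k\to-i\gamma$ need not be an identity. It survives as the inequality (9), which holds for any matrix and prevents the determinant from being too small. On the ring, the determinant differs from a hermitean one by a constant, and (10) prevents it from being too large. Together these give the arcs, the wings and the critical disorder, along with the finite $N$ bounds (14).

The comparison with a hermitean determinant is special to one dimension, in keeping with the objections of [5] to the formula in higher dimensions. The method also relies on the Cauchy law. For other distributions, and for the positions of individual eigenvalues, one still needs [6, 8].
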